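\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\title{\normalsize A central limit theorem for sampling without replacement on networks of unbounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi (2023) proved that a sum of $N$ local functions of a treatment vector, drawn without replacement, is asymptotically normal if the network has bounded degree and the variance is at least $N^{1/2+\delta}$. We remove the degree bound for statistics built from thresholded counts of treated neighbors, within a class that also contains every statistic covered by that theorem. Normality holds, with an explicit error bound, once the standard deviation dominates $\mu+(\lambda^3N)^{1/4}$. Here $\lambda$ is essentially the largest eigenvalue of the correlation matrix of the counts, and $\mu$ measures the influence of one unit. Examples show that both terms are needed. For bounded degree it suffices that the variance diverges. On expanders whose degree $d$ grows polynomially, it suffices that the variance dominates $d$; this is sharp, and permits any such $d=o(N)$. As a consequence, we obtain one-sided intervals for the prevalence of indirect effects with a coverage guarantee on every network.
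\end{abstract}

\section{Introduction}

A common way to detect interference in an experiment is to compare units that have many treated neighbors with units that have few. If a fixed number of units is treated, the terms of this comparison are dependent for two reasons: neighborhoods overlap, and all units compete for the same treatments. \citet[Theorem 1]{choi2023} gave a central limit theorem that handles both, and used it to bound from below the number of units affected by the treatment of others. That theorem assumes that degrees stay bounded as the population size $N$ grows, and that the variance $\sigma^2$ of the statistic is at least $N^{1/2+\delta}$. The first assumption excludes, for example, neighborhoods defined by a fixed geographic radius in an increasingly dense sample.

In this paper, we replace the degree by two quantities that can be computed from the network. The first, $\lambda$, is essentially the largest eigenvalue of the correlation matrix of the counts of treated neighbors. The second, $\mu$, is the largest total effect that one unit can have on the standardized counts. We prove that the statistic is asymptotically normal whenever
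\[
\sigma\gg \mu+(\lambda^3N)^{1/4},
\]
and we give a refinement that reduces to $\sigma\to\infty$ when degrees are bounded.

The gain comes from the design. Because the number of treated units is fixed, the leading eigenvector of a regular network carries no randomness, and $\lambda$ is determined by the \emph{second} singular value. On a $d$-regular expander $\lambda$ is bounded, however large $d$ may be. For polynomially growing $d$ our condition then becomes $\sigma^2\gg d$, and we show that it cannot be weakened on any such network. A condition that applied to arbitrary functions of a neighborhood would have to require $\sigma^2\gg d^2$.

We then prove that the variance estimator of \citet{choi2023} is consistent under the displayed condition. This gives a finite-sample coverage bound, valid for every network and all potential outcomes, which contains Theorem 2 of that paper.

\section{Related Literature}

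For independently assigned treatments, normality is usually derived from a dependency graph \citep{janson1988,chen2004,chin2018}. These criteria require at least that $\sigma$ dominate the degree of the dependency graph, which can be of order $d^2$ on a network of degree $d$. The weighted dependency graphs of \citet{feray2018} extend this approach to random subsets of fixed size. They can accommodate variances that are small powers of $N$, but still compare $\sigma$ with a degree. \citet{he2026} use Stein's method to prove a central limit theorem under complete randomization, with conditions on the maximum neighborhood size. \citet{kandiros2024} bound variances by a largest eigenvalue, while their central limit theorem again restricts the maximum degree. For direct effects under Bernoulli assignment, dense networks are treated by \citet{li2022} using a random graph model, and by \citet{park2026} using convergent graph sequences. Our network is fixed and arbitrary, and our summands may be discontinuous.

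Our variance inequality (Lemma \ref{le: partitions}) is an analogue for sampling without replacement of Gaussian bounds that go back to \citet{gebelein1941} and are used in the theory of \citet{breuer1983}. Brascamp--Lieb inequalities for permutations \citep{barthe2011,caputo2024} are related; there the constants are governed by how often a coordinate is covered. Controlling a random variance through an operator norm is the idea behind the second order Poincar\'e inequalities of \citet{chatterjee2009}.

The closest work is \citet{choi2023}; further estimands are studied in \citet{choi2024}. We take from the former the estimand, the test statistic, the variance estimator, the use of a fallback constraint, and the martingale obtained by revealing the treated units one at a time. Its quadratic variation is controlled there by bounded differences, which is where bounded degree is used. Our main technical contribution is a spectral bound on this quadratic variation.

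\section{Problem Formulation}

\subsection{Preliminaries}

Let $X,Y\in\{0,1\}^N$ be the treatments and outcomes of $N$ units. Each $Y_i$ is an unknown function of the whole vector $X$. An observed network has adjacency matrix $G$, with $G_{ii}=0$. For a threshold $\gamma_i$, the indirect treatment of unit $i$ is $W_i=1\{\sum_jG_{ij}X_j\ge\gamma_i\}$. For a vector $b$ and a set $A$, we write $b(A)=\sum_{j\in A}b_j$, let $b_A$ be the restriction of $b$ to $A$, and let $\|b\|$ be the Euclidean norm.

\subsection{Estimand}

Let $\theta_i^*\in\{0,1\}$ be the outcome that unit $i$ would have if it received $X_i$ and nobody else were treated. We use only that $\theta_i^*$ is a function of $X_i$. The prevalence of indirect effects is $\psi=\sum_i|Y_i-\theta_i^*|$.

\subsection{Interval Estimation}

A hypothesis $\theta$ for $\theta^*$ is tested using $u^T\theta$, for weights such as
\begin{equation}\label{eq: u}
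u_i=\frac{W_i}{P(W_i=1\mid X_i)}-\frac{1-W_i}{P(W_i=0\mid X_i)} .
\end{equation}
The variance is estimated by $V(X,\theta)=\sum_{i,j}\theta_i\theta_j\E[u_iu_j\mid X_i,X_j]$. Given $\alpha\in(0,1/2)$, the normal quantile $z_{1-\alpha}$, and a fallback radius $\beta>0$, the lower confidence bound is
\begin{equation}\label{eq: interval}
\hat\psi_\beta=\min\Big\{\sum_i|Y_i-\theta_i|:\ \theta\in\{0,1\}^N,\ |u^T\theta|\le\max\big(z_{1-\alpha}\sqrt{V(X,\theta)_+},\,\beta\big)\Big\}.
\end{equation}
The interval of \citet{choi2023} is the case $\beta=N^{1/3}$.

\section{Asymptotics}

\subsection{Assumptions}

\begin{assumption}\label{as: design}
The treated units form a uniformly random subset of size $T$, where $\rho\le T/N\le1-\rho$ for some $\rho>0$.
\end{assumption}

\begin{assumption}\label{as: tau}
The statistic is $\tau=\sum_{i=1}^nv_i$, where $v_i=h_i(X_{B_i},S_i)$ and $S_i=X(A_i)$, for sets of units with $|B_i|\le m$ and $|A_i|\le N/2$. The functions $h_i$ satisfy
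\[
|h_i|\le C,\qquad \sum_s\max_z|h_i(z,s+1)-h_i(z,s)|\le C .
\]
\end{assumption}

Thus a term may depend arbitrarily on $m$ treatments, and with bounded variation on one count. The condition $|A_i|\le N/2$ costs nothing, because $A_i$ may be replaced by its complement. Two cases, both with $n=N$, are of particular interest.
\begin{enumerate}
\item Let $B_i=\{i\}$ and let $A_i$ be the neighborhood of $i$. Then $\tau=u^T\theta^*$ with weights \eqref{eq: u} satisfies the assumption on any network, if the propensities are bounded away from $0$ and $1$.
\item Let $A_i=\emptyset$ and let $B_i$ consist of $i$ and its neighbors. This gives all sums of bounded local functions on a network of bounded degree, which is the setting of \citet[Theorem 1]{choi2023}.
\end{enumerate}

No assumption is made on how the sets overlap. Let $\lambda$ be the smallest number, at least $1$, such that every unit lies in at most $\lambda$ of the sets $B_i$ and
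\begin{equation}\label{eq: lambda}
\sum_{i:A_i\ne\emptyset}\frac{b(A_i)^2}{|A_i|}\le\lambda\|b\|^2\qquad\text{whenever }\sum_{j=1}^Nb_j=0 .
\end{equation}
The best constant in \eqref{eq: lambda} is within a factor $2$ of the largest eigenvalue of the correlation matrix of the counts. Let
\[
\mu=\max_j\sum_{i:j\in A_i}|A_i|^{-1/2},\qquad d=\max\big(1,\max_i|A_i|\big),\qquad R=n/\lambda .
\]
Inserting $b=e_j-\mathbf 1/N$ in \eqref{eq: lambda} gives
\begin{equation}\label{eq: harmonic degree}
\sum_{i:j\in A_i}|A_i|^{-1}\le4\lambda\qquad\text{for every unit }j.
\end{equation}
If every unit lies in at most $k_{\max}\ge1$ of the $A_i$ and at most $k_{\max}$ of the $B_i$, then Cauchy--Schwarz gives $\lambda\le k_{\max}$ and $\mu^2\le4\lambda k_{\max}$. In particular $R\ge1$.

\subsection{Asymptotic Normality}

Theorem \ref{th: clt} is our main result. Its proof is in Appendix \ref{sec: clt proof}.

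\begin{theorem}\label{th: clt}
Let Assumptions \ref{as: design} and \ref{as: tau} hold, and let $\sigma^2=\Var\tau>0$. Fix $\kappa\in(0,1/4]$ and put
\[
\Delta=\mu+\lambda\min(d,R)^{1/4}+\lambda\min(d^2,R^\kappa).
\]
There is a constant $K$, depending only on $\rho,m,C,\kappa$, such that
\begin{equation}\label{eq: clt}
\sup_y\Big|P\Big(\frac{\tau-\E\tau}{\sigma}\le y\Big)-\Phi(y)\Big|\le K\Big(\frac\Delta\sigma\Big)^{2/5}.
\end{equation}
In particular, $\Delta$ may be replaced by $\bar\Delta=\mu+(\lambda^3n)^{1/4}$, since $\Delta\le2\bar\Delta$.
\end{theorem}

\begin{corollary}\label{co: clt}
Let Assumptions \ref{as: design} and \ref{as: tau} hold with $\rho,m,C$ fixed, and fix $c>0$. The left side of \eqref{eq: clt} is
\begin{itemize}
\item[(a)] $O(\sigma^{-2/5})$, if $d$ and $k_{\max}$ are bounded;
\item[(b)] $O((d/\sigma^2)^{1/5})$, if $\lambda=O(1)$, $\mu=O(\sqrt d)$ and $d\ge n^c$;
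\item[(c)] $O((k_{\max}/n)^{1/10})$, if $\sigma^2\ge c\lambda n$.
\end{itemize}
\end{corollary}

Part (a) holds because $\Delta=O(1)$, part (b) by taking $\kappa\le c/2$, and part (c) by the bounds following \eqref{eq: harmonic degree}. Part (a) contains Theorem 1 of \citet{choi2023}, with $\sigma^2\ge N^{1/2+\delta}$ weakened to $\sigma\to\infty$. For part (c), note that $\sigma^2=O(\lambda n)$ always holds, by Lemma \ref{le: variance}.

\begin{remark}
Some restriction on the form of the terms is unavoidable. On a $d$-regular network, the local functions $v_i=G_{i1}X_1$ sum to $dX_1$, which has variance of order $d^2$ and takes two values.
\end{remark}

\begin{remark}
The proof has three ingredients. The first is a variance inequality with constant $O(\lambda)$ for arbitrary functions of the counts. The second writes each increment of the conditional expectation of the quadratic variation as a covariance between $\tau$ and a derivative of $\tau$, to which the variance inequality can be applied. The third shows that, with high probability, no unit is pivotal for too many thresholds. We do not claim that the exponent $2/5$ is optimal, or that the last term of $\Delta$ is needed. That term is absorbed by the middle one if $d$ is bounded or $d\ge R^{4\kappa}$.
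\end{remark}

\subsection{Interval Coverage}

Theorem \ref{th: coverage} makes no assumption on the network, the outcomes, or the variance. Its proof is in Appendix \ref{sec: coverage proof}.

\begin{theorem}\label{th: coverage}
Let Assumption \ref{as: design} hold. Let $u_1,\dots,u_N$ have the form required of the terms in Assumption \ref{as: tau}, with $i\in B_i$ and $\E[u_i\mid X_i]=0$. There is a constant $K$, depending only on $\rho,m,C$, such that for all $\beta>0$,
\[
P(\psi\ge\hat\psi_\beta)\ge1-2\alpha-K(\bar\Delta/\beta)^{1/3}.
\]
Moreover, for every realization,
\[
\|u\|_\infty\,\hat\psi_\beta\ge|u^TY|-\max\big(Kz_{1-\alpha}\sqrt{\lambda N},\,\beta\big).
\]
\end{theorem}

\begin{remark}
Any $\beta\gg\bar\Delta$ gives asymptotic coverage, and $\bar\Delta$ is known before the experiment. For bounded degree $\bar\Delta=O(N^{1/4})$, so the choice $\beta=N^{1/3}$ recovers Theorem 2 of \citet{choi2023}. If $k_{\max}=o(N)$, then $\bar\Delta=o(\sqrt{\lambda N})$. One may then take $\bar\Delta\ll\beta\ll\sqrt{\lambda N}$, and the margin in the second display is $O(\sqrt{\lambda N})=o(N)$.
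\end{remark}

\subsection{Sharpness}

Theorem \ref{th: sharp} shows that normality can fail when $\sigma$ has the order of either term of $\bar\Delta$, even though the other term is negligible. Its proof is in Appendix \ref{sec: sharp proof}.

\begin{theorem}\label{th: sharp}
Let $T=\lfloor N/2\rfloor$.
\begin{itemize}
\item[(a)] Take any sequence of $d$-regular undirected networks whose neighborhoods $A_i$ have $\lambda=O(1)$, with $d\to\infty$ and $d=o(N)$. Then $\tau=\sum_{i:G_{i1}=1}1\{S_i\ge\lceil d/2\rceil\}$ has $\sigma\asymp\mu=\sqrt d$ and $(\lambda^3n)^{1/4}=o(\sigma)$, and is not asymptotically normal.
\item[(b)] Take any sequences of positive integers $\Lambda$ and $M$ with $M\to\infty$. For sufficiently large populations, there are sums of $n=4\Lambda M$ signed threshold indicators with $\lambda\asymp\Lambda$, $\sigma\asymp(\lambda^3n)^{1/4}$ and $\mu=o(\sigma)$ that are not asymptotically normal.
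\end{itemize}
\end{theorem}

In part (b) the population is much larger than $M$, so sharpness is asserted in terms of the number of summands.

\section{Example}

Let $G$ be undirected and $d$-regular, with $d\le N/2$ and second singular value $s_2$. Use the weights \eqref{eq: u}, with propensities bounded away from $0$ and $1$. Then $\mu=\sqrt d$ and $\lambda=\max(1,s_2^2/d)\le d$.

For spatial networks $\lambda$ is typically of order $d$. Theorem \ref{th: coverage} then gives asymptotically valid intervals with margin $O(\sqrt{Nd})$, for any $d=o(N)$.

Now let $G$ be an expander, by which we mean $s_2=O(\sqrt d)$. Random regular graphs have this property with high probability \citep{cook2018,tikhomirov2019}. Then $\bar\Delta\asymp\sqrt d+N^{1/4}$, so for any $d=o(N)$ the margin is $O(\sqrt N)$, just as for bounded degree. The interval of \citet{choi2023} remains valid without modification for $d=o(N^{2/3})$. Here $\sigma^2=O(N)$, and this order is attained, since the average of $\Var(u^T\theta)$ over $\theta\in\{0,1\}^N$ is at least $\frac14\sum_i\Var u_i\ge N$. At this order, a criterion requiring $\sigma\gg d^2$ stops at $d=o(N^{1/4})$, whereas Theorem \ref{th: clt} gives normality for all $d=o(N)$.

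\appendix

\section{Proof of Theorem \ref{th: clt}}\label{sec: clt proof}

\subsection{Preliminaries}

We write $\lesssim$ for inequality up to a constant depending only on $\rho,m,C,\kappa$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. By rescaling we take $C=1$. By exchanging treatment and control we take $p_0=T/N\le1/2$. A binary vector $x$ is identified with its set of ones, and $x^{jk}$ is $x$ with coordinates $j$ and $k$ exchanged. We use four standard facts.

\begin{itemize}
\item[(F1)] For any set $A$, $P(|X(A)-p_0|A||\ge\epsilon|A|)\le2e^{-2\epsilon^2|A|}$ \citep{hoeffding1963}.
\item[(F2)] A sum of independent hypergeometric variables with total variance $v$ has all atoms of size $O(v^{-1/2})$. Indeed, it is distributed as a sum of independent Bernoulli variables \citep{vatutin1982}. Its characteristic function therefore has modulus at most $e^{-2v\sin^2(t/2)}$, and Fourier inversion applies.
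\item[(F3)] Let $x$ be a uniform $s$-subset of a set $c$, and let $b\in\mathbb R^c$ sum to zero. Then $\E[x_jb(x)]=\chi_cb_j$ and $\E[b(x)^2]=\chi_c\|b\|^2$, where
\[
\chi_c=\frac{s(|c|-s)}{|c|(|c|-1)}\le\frac s{|c|},
\]
and $\chi_c=0$ if $|c|=1$.
\item[(F4)] Let $x$ be a uniform $r$-subset of a set $U$ of size $N'\ge2r$. The functions of $x$ decompose orthogonally as $\cH_0\oplus\dots\oplus\cH_r$, where the first $q+1$ spaces span the polynomials of degree at most $q$. Each $\cH_q$ is invariant under permutations of $U$, and has an isometric embedding into the functions on $q$-subsets of $U$ that commutes with permutations. The operator $\cL f(x)=\frac1{N'}\sum_{j<k}(f(x)-f(x^{jk}))$ acts on $\cH_q$ as multiplication by $\varepsilon_q=q(N'-q+1)/N'$. See \citet{filmus2016}.
\end{itemize}

In the setting of (F4), write $f^{(1)}$ and $f^{(\ge2)}$ for the components of $f$ in $\cH_1$ and in $\cH_2\oplus\dots\oplus\cH_r$. Given a partition $\mathcal P_i$ of $U$, its \emph{cell counts} are the numbers $|x\cap c|$, $c\in\mathcal P_i$. Let $P_i$ be the matrix that averages a vector over each cell, and let
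\[
\cL_if(x)=\sum_{j<k}(P_i)_{jk}\big(f(x)-f(x^{jk})\big).
\]
The next two lemmas are proven in Section \ref{sec: variance proofs}.

\begin{lemma}\label{le: partitions}
In the setting of (F4), suppose that $\sum_i\|P_ib\|^2\le\Lambda\|b\|^2$ for all $b\in\mathbb R^U$ that sum to zero.
\begin{itemize}
\item[(i)] If each $f_i$ is a function of the cell counts of $\mathcal P_i$, then $\Var\sum_if_i\le4\Lambda\sum_i\Var f_i$.
\item[(ii)] If $\cL_if_i=f_i$ for each $i$, then $\|(\sum_if_i)^{(\ge2)}\|_2^2\le12\Lambda\sum_i\|f_i\|_2^2$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{le: variance}
If $N\ge4m$ and each $f_i$ is any function of $(X_{B_i},S_i)$, then $\Var\sum_if_i\lesssim\lambda\sum_i\Var f_i$.
\end{lemma}

\subsection{Proof of Theorem \ref{th: clt}}

We use the following result of \citet{heyde1970}.

\begin{theorem}\label{th: HB}
Let $D_1,\dots,D_T$ be martingale differences with $s^2=\sum_t\E D_t^2>0$, and let $\E_t$ denote conditional expectation at time $t$. The Kolmogorov distance between $s^{-1}\sum_tD_t$ and $N(0,1)$ is at most an absolute constant times
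\[
s^{-4/5}\Big(\sum_t\E D_t^4+\Var\sum_t\E_{t-1}D_t^2\Big)^{1/5}.
\]
\end{theorem}

\paragraph{Reductions.} Delete the constant terms with $A_i=B_i=\emptyset$, which does not increase $\Delta$. Summing \eqref{eq: harmonic degree} over $j$ shows that at most $4\lambda N$ of the $A_i$ are nonempty. At most $\lambda N$ of the $B_i$ are nonempty, so now $R\le5N$. We may assume that $\sigma/\Delta$ exceeds any given constant, since otherwise \eqref{eq: clt} is trivial. As $\sigma\le n=\lambda R\le R\Delta$, the numbers $R$ and $N$ then also exceed any given constant. Put
\[
Q=\min(d,R),\qquad L=R^{\kappa/2},\qquad \ell=\min(d,L),
\]
so that $\Delta=\mu+\lambda Q^{1/4}+\lambda\ell^2$. We may assume $L\ge\max(8m,256)$ and $m+L\le N/4$.

Call term $i$ \emph{large} if $|A_i|>L$, and \emph{small} otherwise. For a small term, replace $B_i$ by $B_i\cup A_i$ and $A_i$ by $\emptyset$, keeping the original values of $\lambda,\mu,d$. Afterwards $|B_i|\le m+\ell$, and by \eqref{eq: harmonic degree} each unit lies in at most $5\lambda\ell$ of the $B_i$.

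\paragraph{Smoothing.} For a large term let $a=|A_i|$ and $w=\lceil\sqrt{a/R}\rceil$. Extend $h_i(z,\cdot)$ to all integers by keeping it constant beyond $0$ and $a$. Let $[s]$ be the integer in $[p_0a-a/8,\,p_0a+a/8]$ nearest to $s$, and define
\[
\tilde h_i(z,s)=\frac1w\sum_{y=0}^{w-1}h_i(z,[s]+y),\qquad\tilde v_i=\tilde h_i(X_{B_i},S_i).
\]
For small terms let $\tilde v_i=v_i$. Put $\tilde\tau=\sum_i\tilde v_i$.

For a large term, $\nu_i(s)=\max_z|\tilde h_i(z,s+1)-\tilde h_i(z,s)|$ satisfies $\nu_i\le1/w$ and $\sum_s\nu_i(s)\le1$. Let $\phi_i(s)=\nu_i(s-1)+\nu_i(s)$ and $\bar\phi_i(s)=\sum_{y=-3}^2\nu_i(s+y)$. Then $\phi_i(s')\le\bar\phi_i(s)$ for $|s'-s|\le2$, and
\begin{equation}\label{eq: phi}
\bar\phi_i\le\min\big(1,6\sqrt{R/|A_i|}\big),\qquad\sum_s\bar\phi_i(s)\le6 .
\end{equation}
For small terms let $\phi_i=\bar\phi_i=0$. For every term,
\begin{equation}\label{eq: swap}
|\tilde v_i(X)-\tilde v_i(X^{jk})|\le\delta_i(j)+\delta_i(k),\qquad\delta_i(j)=2\cdot1_{B_i}(j)+\phi_i(S_i)1_{A_i}(j)\le3 .
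\end{equation}
Define
\[
Z=\max_j\sum_i\big(2\cdot1_{B_i}(j)+\bar\phi_i(S_i)1_{A_i}(j)\big),
\]
so that one exchange alters $\tilde\tau$ by at most $2Z$.

\paragraph{The martingale.} Draw the treated units $J_1,\dots,J_T$ one at a time, and let $\E_t$ denote expectation given $J_1,\dots,J_t$. Put
\[
D_t=\E_t\tilde\tau-\E_{t-1}\tilde\tau,\qquad\sigma_t^2=\E_t(\tilde\tau-\E_t\tilde\tau)^2,\qquad Z_t=\E_tZ .
\]
The variables $\xi_t=D_t^2+\sigma_t^2-\sigma_{t-1}^2$ are martingale differences with sum $\sum_tD_t^2-\Var\tilde\tau$. Hence
\begin{equation}\label{eq: qv}
\Var\sum_tD_t^2=\sum_t\E\xi_t^2 .
\end{equation}
The following lemmas are proven in Sections \ref{sec: easy proofs}--\ref{sec: key proof}.

\begin{lemma}\label{le: smoothing}
$\Var(\tau-\tilde\tau)\lesssim\lambda^2\sqrt Q$. Consequently $\Var\tilde\tau\asymp\sigma^2$.
\end{lemma}

\begin{lemma}\label{le: increments}
$|D_t|\le2Z_t$, and $\E\sigma_{T-r}^2\lesssim\sigma^2\min(1,Q^3r/T)$ for $1\le r\le T$.
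\end{lemma}

\begin{lemma}\label{le: pivotal}
There is a number $z_0\lesssim\mu+\lambda\ell$ such that $\|(Z-z_0)_+\|_4\lesssim\lambda R^{-3}$.
\end{lemma}

\begin{lemma}\label{le: key}
For $0\le t<T$ and $r=T-t$,
\[
\E_t\xi_{t+1}^2\lesssim\frac{\lambda^2\sqrt Q}{\sqrt{Nr}}\,\sigma_t^2+\frac{\lambda^2\ell^3+\lambda\ell Z_t}{r}\,\sigma_t^2+Z_t^2\,\E_tD_{t+1}^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th: clt}]
By Lemma \ref{le: pivotal} and Doob's inequality, $\max_tZ_t\le z_0+Z^*$ for some $Z^*\ge0$ with $\|Z^*\|_4\lesssim\lambda R^{-3}$. Since $|\tilde\tau|\le n$, Burkholder's inequality gives $\|\sum_tD_t^2\|_2\lesssim n^2$. Using $n=\lambda R$ and $\lambda\le\Delta\le\sigma$, we obtain
\begin{equation}\label{eq: third}
\E\Big[(z_0+Z^*)^2\sum_tD_t^2\Big]\lesssim z_0^2\sigma^2+\lambda^2R^{-6}n^2\lesssim\Delta^2\sigma^2 .
\end{equation}
By Lemma \ref{le: increments}, this implies $\sum_t\E D_t^4\lesssim\Delta^2\sigma^2$.

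We now sum the expectations of the three terms in Lemma \ref{le: key}. The first contributes $O(\lambda^2\sqrt Q\,\sigma^2)$, and the third is bounded by \eqref{eq: third}. For the second, Lemma \ref{le: increments} gives
\[
\sum_{r=1}^T\frac{\E\sigma_{T-r}^2}r\lesssim(1+\log Q)\sigma^2\lesssim\ell\sigma^2 .
\]
As $\sigma_t^2\le n^2$, the same lemma gives $\|\sigma_{T-r}^2\|_2\lesssim n\sigma R^{3/2}\sqrt{r/T}$, and so
\[
\sum_{r=1}^T\frac{\E[Z^*\sigma_{T-r}^2]}r\lesssim\lambda R^{-3}\cdot n\sigma R^{3/2}\le\lambda\sigma^2 .
\]
The second term therefore contributes $O((\lambda^2\ell^4+\lambda\ell^2z_0)\sigma^2)$. By \eqref{eq: qv}, $\Var\sum_tD_t^2\lesssim\Delta^2\sigma^2$. The same bound holds for $\Var\sum_t\E_{t-1}D_t^2$, because the difference of the two sums has second moment at most $\sum_t\E D_t^4$.

Let $\eta=\Delta/\sigma$. By Theorem \ref{th: HB}, the standardization of $\tilde\tau$ is within $O(\eta^{2/5})$ of $N(0,1)$ in Kolmogorov distance. By Lemma \ref{le: smoothing}, the standardizations of $\tau$ and $\tilde\tau$ are within $O(\eta)$ in $L^2$. They therefore differ by more than $\eta^{2/3}$ with probability $O(\eta^{2/3})$, and \eqref{eq: clt} follows.
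\end{proof}

\subsection{Proof of Lemmas \ref{le: partitions} and \ref{le: variance}}\label{sec: variance proofs}

\begin{proof}[Proof of Lemma \ref{le: partitions}]
Let $M_i=P_i-\mathbf 1\mathbf 1^T/N'$. These matrices are positive semidefinite, annihilate $\mathbf 1$, and satisfy $\sum_iM_i\preceq\Lambda I$. Fix $q\ge1$, and regard $F\in\cH_q$ as a function on $q$-subsets, with the counting norm. For a $(q-1)$-subset $S'$, let $F_{S'}\in\mathbb R^U$ have entries $F(S'\cup\{j\})$ for $j\notin S'$ and $0$ for $j\in S'$. Since $\sum_{j\in S,k\notin S}(M_i)_{jk}=-1_S^TM_i1_S$,
\begin{align*}
\langle F,(\cL-\cL_i)F\rangle
&=-\sum_S\sum_{j\in S,\,k\notin S}(M_i)_{jk}F(S)\big(F(S)-F(S^{jk})\big)\\
&=\sum_SF(S)^2\,1_S^TM_i1_S+\sum_{S'}\sum_{j\ne k}(M_i)_{jk}F_{S'}(j)F_{S'}(k)\\
&\le\sum_SF(S)^2\,1_S^TM_i1_S+\sum_{S'}F_{S'}^TM_iF_{S'}=:\mathcal B_i(F).
\end{align*}
We have $\|1_S\|^2=q$ and $\sum_{S'}\|F_{S'}\|^2=q\|F\|^2$, so $\sum_i\mathcal B_i(F)\le2q\Lambda\|F\|^2$.

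Let $a\in\{0,1\}$, and let $\Pi_i$ be the orthogonal projection of $\cH_q$ onto $\ker(\cL_i-a)$. The form $\mathcal B_i$ is nonnegative, and is invariant under permutations that preserve each cell of $\mathcal P_i$. The operator representing it on $\cH_q$ therefore commutes with $\cL_i$, and hence with $\Pi_i$. It follows that
\[
\mathcal B_i(F)\ge\mathcal B_i(\Pi_iF)\ge(\varepsilon_q-a)\|\Pi_iF\|^2 .
\]
Always $\varepsilon_q\ge q/2$. If $q\ge2$, then $N'\ge4$ and $\varepsilon_q\ge3/2$, so $\varepsilon_q-1\ge q/6$. Thus $\sum_i\|\Pi_iF\|^2$ is at most $4\Lambda\|F\|^2$ when $a=0$, and at most $12\Lambda\|F\|^2$ when $a=1$ and $q\ge2$.

The component $f_{iq}$ of $f_i$ in $\cH_q$ lies in the range of $\Pi_i$, with $a=0$ in case (i) and $a=1$ in case (ii). For $F=\sum_if_{iq}$,
\[
\|F\|^2=\sum_i\langle\Pi_iF,f_{iq}\rangle\le\Big(\sum_i\|\Pi_iF\|^2\Big)^{1/2}\Big(\sum_i\|f_{iq}\|^2\Big)^{1/2}.
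\]
Inserting the bounds above and summing over $q$ proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le: variance}]
We allow a general $U\subseteq\{1,\dots,N\}$, for later use. Let $\mathcal P_i$ consist of the singletons of $B_i\cap U$ and the nonempty sets among
\begin{equation}\label{eq: cells}
c_1=(A_i\cap U)\setminus B_i,\qquad c_0=U\setminus(A_i\cup B_i).
\end{equation}
Let $b$ be supported on $U$ and sum to zero. Then $b(c_1)=b(A_i)-b(A_i\cap B_i)$ and $b(c_0)=-b(A_i)-b(B_i\setminus A_i)$. If $A_i\ne\emptyset$, $|B_i|\le m$, and each nonempty set in \eqref{eq: cells} has size at least $\epsilon|A_i|$, then
\begin{equation}\label{eq: frame 1}
\|P_ib\|^2=\sum_{c\in\mathcal P_i}\frac{b(c)^2}{|c|}\le\frac4\epsilon\frac{b(A_i)^2}{|A_i|}+(1+2m)\|b_{B_i}\|^2 .
\end{equation}
If instead $A_i=\emptyset$ and $|B_i|\le|U|/2$, then
\begin{equation}\label{eq: frame 2}
\|P_ib\|^2\le2\|b_{B_i}\|^2 .
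\end{equation}
When $U$ is the whole population we may take $\epsilon=1/(m+2)$. The definition of $\lambda$ then gives $\sum_i\|P_ib\|^2\lesssim\lambda\|b\|^2$, and Lemma \ref{le: partitions}(i) applies.
\end{proof}

\subsection{Proof of Lemmas \ref{le: smoothing} and \ref{le: increments}}\label{sec: easy proofs}

\begin{proof}[Proof of Lemma \ref{le: smoothing}]
Consider a large term. By (F1), $P([S_i]\ne S_i)\le2e^{-L/32}$. When $[S_i]=S_i$, the difference $|v_i-\tilde v_i|$ is at most the variation of $h_i$ over $[S_i,S_i+w-1]$. By (F2) this variation has mean $O((w-1)/\sqrt a)$, which is zero if $a\le R$ and $O(R^{-1/2})$ otherwise. As $|v_i-\tilde v_i|\le2$, Lemma \ref{le: variance} gives
\[
\Var(\tau-\tilde\tau)\lesssim\lambda n\big(e^{-L/32}+1\{d>R\}R^{-1/2}\big)\lesssim\lambda^2\sqrt Q .
\]
The second claim follows because $\sigma/\Delta$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le: increments}]
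Given $J_1,\dots,J_t$ and a unit $k\notin\{J_1,\dots,J_{t-1}\}$, the vector $X^{J_tk}$ has the law of $X$ given that the first draws are $J_1,\dots,J_{t-1},k$. Therefore
\[
D_t=\frac1{N-t+1}\,\E_t\sum_{k\notin X}\big(\tilde\tau(X)-\tilde\tau(X^{J_tk})\big),
\]
and $|D_t|\le2Z_t$. Define
\[
\mathcal E(f)=\frac1N\,\E\sum_{j\in X,\,k\notin X}\big(f(X)-f(X^{jk})\big)^2=2\E[f\cL f].
\]
Given $X$, the unit $J_t$ is uniform on $X$, so Jensen's inequality gives $\E D_t^2\le2\mathcal E(\tilde\tau)/T$. Since $\E\sigma_{T-r}^2=\sum_{t>T-r}\E D_t^2\le\Var\tilde\tau$, it remains to show that $\mathcal E(\tilde\tau)\lesssim Q^3\sigma^2$.

If $d\le R$, then $\tilde\tau$ is a polynomial of degree at most $Q+m$, and (F4) gives $\mathcal E(\tilde\tau)\le2(Q+m)\Var\tilde\tau$. If $d>R$, then \eqref{eq: phi} and \eqref{eq: swap} give $\mathcal E(\tilde v_i)\le4\E\sum_j\delta_i(j)^2\lesssim R$. By the triangle inequality, $\mathcal E(\tilde\tau)\lesssim n^2R=\lambda^2Q^3\le Q^3\sigma^2$.
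\end{proof}

\subsection{Proof of Lemma \ref{le: pivotal}}

\begin{proof}[Proof of Lemma \ref{le: pivotal}]
We have $Z\le10\lambda\ell+\max_jH_j$, where $H_j=\sum_{i:j\in A_i}\bar\phi_i(S_i)\le n$. If there are no large terms we are done, so suppose $\ell=L$. We bound the moments of $H_j$ up to order $k_0=\lfloor\frac12\log_2L\rfloor$.

Fix $0\le k<k_0$ and large terms $i_1,\dots,i_k$. The sets $A_{i_1},\dots,A_{i_k}$ generate a partition with at most $2^k\le\sqrt L$ cells. Let $P$ be its averaging matrix, let $M=P-\mathbf 1\mathbf 1^T/N$, and let $\mathcal G$ be the $\sigma$-field of its cell counts. Applying \eqref{eq: lambda} to an orthonormal basis of the range of $M$ gives
\[
\sum_{i\text{ large}}\|M1_{A_i}\|^2/|A_i|\le\lambda\sqrt L .
\]
Hence, with at most $4\lambda\sqrt L$ exceptions, each large term satisfies
\[
\|(I-P)1_{A_i}\|^2=|A_i|-|A_i|^2/N-\|M1_{A_i}\|^2\ge|A_i|/4 .
\]
Cells of size less than $\sqrt L/8$ contribute at most $L/8\le|A_i|/8$ to this squared norm. Let $\Omega\in\mathcal G$ be the event that every other cell has treated fraction in $[\rho/2,3/4]$. By (F1), $P(\Omega^c)\le2^{k+1}e^{-\rho^2\sqrt L/16}$.

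Given $\mathcal G$, each $S_i$ is a sum of independent hypergeometric variables. On $\Omega$, (F3) shows that its conditional variance is at least $\rho|A_i|/64$ for each nonexceptional large term. By (F2) and \eqref{eq: phi},
\[
\E[H_j\mid\mathcal G]\le z_1+n1_{\Omega^c},
\]
where $z_1\ge\lambda$ is a constant multiple of $\mu+\lambda\sqrt L$. Multiply by the $\mathcal G$-measurable product $\prod_{y=1}^k\bar\phi_{i_y}(S_{i_y})\le1$, take expectations, and sum over all $i_1,\dots,i_k$ whose sets contain $j$. This yields
\[
\E H_j^{k+1}\le z_1\E H_j^k+\lambda^{k+1}(2R)^{k+1}e^{-\rho^2\sqrt L/16}\le z_1\E H_j^k+\lambda^{k+1},
\]
because $k=O(\log R)$, $L=R^{\kappa/2}$ and $R$ is large. By induction, $\E H_j^{k_0}\le(2z_1)^{k_0}$. With $z_2=2^{1+76/\kappa}z_1$, Markov's inequality gives
\[
P(H_j>z_2)\le(\sqrt L/2)^{-76/\kappa}\lesssim R^{-19}.
\]

Only a few units need to be included in a union bound. Let $\mu_j=\sum_{i:j\in A_i}|A_i|^{-1/2}$. The vector $(\mu_j)$ is a sum of at most $n$ unit vectors, so $\sum_j\mu_j^2\le n^2$. By \eqref{eq: phi}, $H_j\le6\sqrt R\mu_j$, so $H_j$ can exceed $\lambda$ for at most $36R^3$ units. Thus $P(\max_jH_j>z_2)\lesssim R^{-16}$. For $z_0=10\lambda\ell+z_2$ we conclude that $\E(Z-z_0)_+^4\lesssim n^4R^{-16}=\lambda^4R^{-12}$.
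\end{proof}

\subsection{Proof of Lemma \ref{le: key}}\label{sec: key proof}

\begin{proof}[Proof of Lemma \ref{le: key}]
All expectations in this proof are conditional on $J_1,\dots,J_t$. Let $U$ be the set of undrawn units, $N'=|U|\ge N/2$ and $p=r/N'\le1/2$. The remaining treated units form a uniform $r$-subset $x$ of $U$.

We first record a coupling bound. If $j\notin x$, replacing a uniformly chosen element of $x$ by $j$ produces a uniform $r$-subset containing $j$. Two prescribed units can likewise be inserted with at most two exchanges. So if $0\le\Psi(x')\le\bar\Psi(x)$ whenever $x'$ is within two exchanges of $x$, then
\begin{equation}\label{eq: shift}
\E[x_j\Psi]\le p\,\E\bar\Psi,\qquad\E[x_jx_k\Psi]\le p^2\,\E\bar\Psi\quad(j\ne k).
\end{equation}

\emph{Step 1: the remaining network.} Consider a large term, with $a=|A_i|$. Suppose that more than $p_0a+a/8$ units of $A_i$, or more than $p_0(N-a)+a/8$ units outside $A_i$, have been drawn. Then $[S_i]$ is already determined, and $\tilde v_i$ depends only on $X_{B_i}$. For such a term we replace $A_i$ by $\emptyset$ and $\phi_i$ by $0$ in the rest of the proof; the bound \eqref{eq: swap} still holds for $j,k\in U$.

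Every other large term has $|A_i\cap U|\ge3a/8$ and $|U\setminus A_i|\ge3(N-a)/8$. Both sets in \eqref{eq: cells} then have size at least $a/4$, and $\Var S_i\gtrsim pa$. By (F2) and \eqref{eq: phi},
\begin{equation}\label{eq: influence}
|A_i|\,\E\bar\phi_i(S_i)^2\lesssim\sqrt{Q/p}.
\end{equation}
Let $\mathcal P_i$ be the partitions of $U$ from the proof of Lemma \ref{le: variance}. By \eqref{eq: frame 1} and \eqref{eq: frame 2}, every $b\in\mathbb R^U$ summing to zero satisfies
\begin{equation}\label{eq: frames}
\sum_{i\text{ large}}\|P_ib\|^2\lesssim\lambda\|b\|^2,\qquad\sum_{i\text{ small}}\|P_ib\|^2\lesssim\lambda\ell\|b\|^2 .
\end{equation}

\emph{Step 2: a covariance identity.} Let $f=\tilde\tau-\E\tilde\tau$. For $j\in U$ put
\[
g_j=\E[f\mid x_j=1],\qquad q_j=\E[f^2\mid x_j=1]-\sigma_t^2 .
\]
Then $D_{t+1}=g_{J_{t+1}}$ and $\xi_{t+1}=q_{J_{t+1}}$, so that
\begin{equation}\label{eq: norms}
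\E D_{t+1}^2=\|g\|^2/N',\qquad\E\xi_{t+1}^2=\|q\|^2/N' .
\end{equation}
The vector $q$ sums to zero. Choose a unit vector $b$, summing to zero, with $b^Tq=\|q\|$. Then $p\|q\|=\E[b(x)f^2]$. For any vector $b'$ and function $h$, define
\[
\cD_{b'}h(x)=\frac1{N'}\sum_{j\in x,\ k\in U\setminus x}(b'_j-b'_k)\big(h(x)-h(x^{jk})\big).
\]
We have $b(x)=\frac1{N'}\sum_{j<k}(b_j-b_k)(x_j-x_k)$. Also $(x_j-x_k)f(x)f(x^{jk})$ has mean zero, since exchanging $j$ and $k$ reverses its sign. Therefore
\begin{equation}\label{eq: identity}
p\|q\|=\E[f\,\cD_bf]=\E\Big[f\sum_iF_i\Big]+\E\Big[f\sum_iF_i'\Big],
\end{equation}
where $F_i=\cD_{P_ib}\tilde v_i$ and $F'_i=\cD_{b-P_ib}\tilde v_i$.

\emph{Step 3: the part of $b$ that is constant on cells.} For $j\in x$ and $k\notin x$, the difference $\tilde v_i(x)-\tilde v_i(x^{jk})$ depends only on the cell counts of $\mathcal P_i$ and on the cells containing $j$ and $k$. Hence $F_i$ is a function of the cell counts. Write $\bar b=P_ib$, and for a set $A$ and $j\in U$ let
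\[
\omega^A_j=\frac1{N'}\sum_{k\in U}(|\bar b_j|+|\bar b_k|)\big(1_A(j)+1_A(k)\big).
\]
Applying Cauchy--Schwarz to each of the four products gives $\|\omega^A\|\le4\|\bar b\|$ and $\sum_j\omega_j^A\le4\sqrt{|A|}\,\|\bar b\|$. By \eqref{eq: swap},
\[
|F_i|\le2\sum_j\omega_j^{B_i}x_j+\phi_i(S_i)\sum_j\omega_j^{A_i}x_j .
\]
Squaring and using \eqref{eq: shift},
\[
\E F_i^2\lesssim\|P_ib\|^2\big(p+p^2|B_i|+p^2|A_i|\,\E\bar\phi_i(S_i)^2\big).
\]
Apply Lemma \ref{le: partitions}(i) separately to the large and the small terms. With \eqref{eq: influence} and \eqref{eq: frames}, this gives
\begin{equation}\label{eq: F}
\Var\sum_iF_i\lesssim\lambda^2\sqrt Q\,p^{3/2}+\lambda^2\ell^3p .
\end{equation}

\emph{Step 4: the part of $b$ that sums to zero on cells.} Let $b^i=b-P_ib$. For each cell $c$ we have $b^i(c\setminus x)=-b^i(c\cap x)$ and $\|b^i_c\|\le\|b_c\|$. Grouping the terms of $F_i'$ by cell gives
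\begin{equation}\label{eq: Fprime}
F_i'=\sum_{c\in\mathcal P_i}a_{ic}\,b^i(c\cap x).
\end{equation}
Here $a_{ic}=0$ if $c\cap x$ or $c\setminus x$ is empty. Otherwise, for any $j_0\in c\cap x$ and $k_0\in c\setminus x$,
\[
a_{ic}=\frac1{N'}\sum_{k\in U\setminus x}\big(\tilde v_i(x)-\tilde v_i(x^{j_0k})\big)+\frac1{N'}\sum_{j\in x}\big(\tilde v_i(x)-\tilde v_i(x^{jk_0})\big).
\]
This is a function of the cell counts. Since $\delta_i$ is constant on cells, \eqref{eq: swap} gives
\begin{equation}\label{eq: a}
|a_{ic}|\le\delta_i(j)+\frac1{N'}\sum_{k\in U}\delta_i(k)\le6\qquad(j\in c).
\end{equation}
For $j\in c$ we have $\cL_ix_j=x_j-|c\cap x|/|c|$. The operator $\cL_i$ commutes with multiplication by functions of the cell counts, so \eqref{eq: Fprime} shows that $\cL_iF_i'=F_i'$.

Given the cell counts, the sets $c\cap x$ are independent and uniform. Let $\chi_c$ be as in (F3), and put $\gamma_{ic}=\E[|a_{ic}|\chi_c]$. Then $\gamma_{ic}\le\E[|a_{ic}|x_j]$ for $j\in c$. Writing $c_i(j)$ for the cell of $\mathcal P_i$ containing $j$, we obtain from \eqref{eq: a} and \eqref{eq: shift} that
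\begin{equation}\label{eq: gamma}
\sum_i\gamma_{i,c_i(j)}\le2\,\E\Big[x_j\max_k\sum_i\delta_i(k)\Big]\le2pZ_t\qquad(j\in U).
\end{equation}
By (F3), $\sum_i\|F_i'\|_2^2\le6\sum_i\sum_c\gamma_{ic}\|b_c\|^2\le12pZ_t$. Lemma \ref{le: partitions}(ii) and \eqref{eq: frames} now give
\begin{equation}\label{eq: high}
\Big\|\Big(\sum_iF_i'\Big)^{(\ge2)}\Big\|_2^2\lesssim\lambda\ell pZ_t .
\end{equation}

It remains to treat the linear component. Write $f^{(1)}=\sum_jy_jx_j$ with $\sum_jy_j=0$. Then $g_j=y_j(N'-r)/(N'-1)$, so $\|y\|\le2\|g\|$. By (F3), $\E[x_jF_i']=b^i_j\,\E[a_{ic}\chi_c]$ for $j\in c$. Cauchy--Schwarz and \eqref{eq: gamma} yield
\begin{equation}\label{eq: low}
\Big|\E\Big[f^{(1)}\sum_iF_i'\Big]\Big|\le\sum_i\sum_c\gamma_{ic}\|y_c\|\|b_c\|\le2pZ_t\|y\|\le4pZ_t\|g\| .
\end{equation}

Substituting \eqref{eq: F}, \eqref{eq: high} and \eqref{eq: low} into \eqref{eq: identity}, we find
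\[
\|q\|^2\lesssim\sigma_t^2\Big(\frac{\lambda^2\sqrt Q}{\sqrt p}+\frac{\lambda^2\ell^3+\lambda\ell Z_t}p\Big)+Z_t^2\|g\|^2 .
\]
Dividing by $N'$ and using \eqref{eq: norms} proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{th: coverage}}\label{sec: coverage proof}

Let $v_i=u_i\theta_i^*$, $\tau=\sum_iv_i$ and $V=V(X,\theta^*)$. These terms satisfy Assumption \ref{as: tau} and $\E[v_i\mid X_i]=0$. In particular $\E\tau=0$.

\begin{lemma}\label{le: V}
It holds that $|V|\lesssim\lambda N$ and $\E(V-\sigma^2)^2\lesssim\lambda\sigma^2+\lambda N$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th: coverage}]
We have $\psi\ge\hat\psi_\beta$ whenever $\theta^*$ is feasible in \eqref{eq: interval}. We may assume that $\epsilon=\bar\Delta/\beta$ is small. If $\sigma\le\beta\epsilon^{1/6}$, then $P(|\tau|>\beta)\le\epsilon^{1/3}$ by Chebyshev's inequality.

Otherwise $\eta=\bar\Delta/\sigma\le\epsilon^{5/6}$. Lemma \ref{le: V} gives $\E(V/\sigma^2-1)^2\lesssim\eta^2$, so $V\ge(1-\eta^{2/3})\sigma^2$ except with probability $O(\eta^{2/3})$. By Theorem \ref{th: clt},
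\[
P\big(|\tau|\le z_{1-\alpha}\sqrt{V_+}\big)\ge1-2\alpha-O(\eta^{2/5}),
\]
and $\eta^{2/5}\le\epsilon^{1/3}$. This proves the first claim.

Lemma \ref{le: V} also applies with any fixed $\theta$ in place of $\theta^*$. Every feasible $\theta$ therefore has $|u^T\theta|\le\max(Kz_{1-\alpha}\sqrt{\lambda N},\beta)$. The second claim follows from $\|u\|_\infty\sum_i|Y_i-\theta_i|\ge|u^TY|-|u^T\theta|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le: V}]
We may assume that $N$ exceeds a constant. As $V=\sum_{i,j}\E[v_iv_j\mid X_i,X_j]$, we have $\E V=\sigma^2$. For $a,a'\in\{0,1\}$ let $\pi_a=P(X_1=a)$ and $\pi_{aa'}=P(X_1=a,X_2=a')$, and put $v_{ia}=v_i1\{X_i=a\}/\pi_a$. The value of $V$ at $X=x$ is
\[
\sum_i\E[v_i^2\mid X_i=x_i]+\sum_{i\ne j}\frac{\pi_{x_i}\pi_{x_j}}{\pi_{x_ix_j}}\,\E[v_{ix_i}v_{jx_j}].
\]
The $2N$ variables $v_{ia}$ are bounded and centered. By Lemma \ref{le: variance}, their covariance matrix has operator norm $O(\lambda)$. For each $(a,a')$, the sum of $\E[v_{ia}v_{ja'}]$ over $i\ne j$ with $x_i=a$ and $x_j=a'$ is therefore $O(\lambda N)$. The ratios in the display are $1+O(1/N)$. This proves the first claim, and shows that replacing the ratios by $1$ changes $V$ by $O(\lambda)$.

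Let $\zeta(a)=(a-p_0)/\sqrt{p_0(1-p_0)}$, $\zeta_i=\zeta(X_i)$ and $w_i=\zeta_iv_i$. Then $v_{ia}=v_i+\zeta(a)w_i$, so that
\[
V=\text{constant}+\sum_iy_i\zeta_i+\sum_{i\ne j}\Gamma_{ij}\zeta_i\zeta_j+O(\lambda),
\]
with nonrandom coefficients $y_i=2\E[w_i\tau]+O(1)$ and $\Gamma_{ij}=\E[w_iw_j]$. By Lemma \ref{le: variance}, the covariance matrix $\Gamma$ has operator norm $O(\lambda)$, and its trace is $O(N)$. Hence $\sum_i(\E[w_i\tau])^2\lesssim\lambda\sigma^2$ and $\sum_{i,j}\Gamma_{ij}^2\lesssim\lambda N$.

By (F3), the linear term has variance $O(\|y\|^2)=O(\lambda\sigma^2+N)$. Exchangeability and $\sum_i\zeta_i=0$ give $\E[\zeta_1^2\zeta_2\zeta_3]=O(N^{-1})$ and $\E[\zeta_1\zeta_2\zeta_3\zeta_4]=O(N^{-2})$. The second moment of the quadratic term is thus at most a constant times
\[
\sum_{i,j}\Gamma_{ij}^2+\frac1N\sum_i\Big(\sum_j|\Gamma_{ij}|\Big)^2+\frac1{N^2}\Big(\sum_{i,j}|\Gamma_{ij}|\Big)^2\le3\sum_{i,j}\Gamma_{ij}^2 .
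\]
Since $\lambda^2\le\lambda N$, the second claim follows.
\end{proof}

\section{Proof of Theorem \ref{th: sharp}}\label{sec: sharp proof}

\begin{proof}[Proof of part (a)]
There are $n=d$ terms, so $\sigma^2=O(d)$ by Lemma \ref{le: variance}. Let $k$ be a uniformly chosen control unit, and let $X'=X^{1k}$. Whichever value $X_1$ takes, $X'$ is uniform on the assignments that leave unit $1$ untreated. So $X'$ is independent of $X_1$. With $\gamma=\lceil d/2\rceil$,
\[
\tau(X)=\tau(X')+X_1\sum_{i:G_{i1}=1}1\{S_i=\gamma,\ k\notin A_i\}.
\]
Let $H=\sum_{i:G_{i1}=1}1\{S_i=\gamma\}$. Stirling's formula gives $\E H\asymp\sqrt d$, and Lemma \ref{le: variance} gives $\Var H=O(\sqrt d)$. Dropping the condition $k\notin A_i$ changes the sum by at most $\E H\cdot d/(N-T)=o(\sqrt d)$ in $L^1$. Therefore
\[
\tau(X)=\tau(X')+X_1\E H+o_P(\sqrt d).
\]
The variables $(\tau-\E\tau)/\sqrt d$ are tight. By the last display, each subsequential limit is a sum of two independent variables, one of which takes exactly two values. Such a limit is not constant, so $\sigma\asymp\sqrt d$. It is not normal, because by Cram\'er's decomposition theorem the independent summands of a normal variable are normal.
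\end{proof}

\begin{proof}[Proof of part (b)]
Let $h=M^2$. Take disjoint sets $C_0,C_1,\dots,C_{2M}$, with $|C_0|=2h$ and $|C_i|=2Mh$ for $i\ge1$. Define
\[
\tau=\Lambda\sum_{i=1}^{2M}(-1)^i\Big(1\{X(C_i\cup C_0)>Mh+h\}-1\{X(C_i)>Mh\}\Big),
\]
regarded as a sum of $4\Lambda M$ terms in which each indicator is repeated $\Lambda$ times. For any $b$,
\[
\frac{b(C_i\cup C_0)^2}{|C_i\cup C_0|}+\frac{b(C_i)^2}{|C_i|}\le3\|b_{C_i}\|^2+\frac2M\|b_{C_0}\|^2 .
\]
Hence $\lambda\le4\Lambda$, while the repetitions give $\lambda\ge\Lambda/2$. Also $\mu\le2\Lambda M/\sqrt{2Mh}=o(\Lambda)$.

Choose $N$ so large that the treatments in these sets are within total variation distance $M^{-3}$ of independent fair bits. As $|\tau/\Lambda|\le2M$, we may compute the limit law, and the variance of $\tau/\Lambda$ up to $o(1)$, under independence.

Let $y=X(C_0)-h$, so that $y/\sqrt{h/2}$ converges in law to a standard normal $\zeta$. Given $y$, the differences in parentheses are independent, and each is $\operatorname{sign}(y)$ times a Bernoulli variable with the same mean $p_y$. By Stirling's formula $p_y\le|y|/\sqrt{\pi Mh}$, with asymptotic equality when $|y|=O(\sqrt h)$. The alternating signs make the conditional mean of $\tau$ zero, and its conditional variance is $2\Lambda^2Mp_y(1-p_y)$. It follows that $\sigma^2\sim\Lambda^2\sqrt{2M/\pi}\,\E|\zeta|$, and so $\sigma\asymp(\lambda^3n)^{1/4}$. The central limit theorem, applied conditionally on $y$, gives
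\[
\tau/\sigma\to_d\big(|\zeta|/\E|\zeta|\big)^{1/2}\zeta',
\]
where $\zeta'$ is an independent standard normal. This limit has variance $1$ and fourth moment $3\pi/2$, so it is not normal.
\end{proof}

\end{document}
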